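# An Elementary Finite Sample Analysis for Bernoulli Autoregressive System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xie, Katselis, Beck and Srikant bounded the number of observations that an indirect Maximum Likelihood Estimator needs in order to identify a Bernoulli Autoregressive (BAR) model. We give a short, self-contained proof of their theorem, constants included. The only concentration tool is the scalar Azuma–Hoeffding inequality, and the empirical correlation matrix is controlled by a deterministic argument about the largest entry of its error. The proof also improves the dependence on the dimension and removes the dependence on the initial distribution.**

***Index Terms*— Bernoulli autoregression, Least squares, Markov chains, Sample complexity**

## I. Introduction

A finite-sample guarantee in system identification specifies how long a trajectory must be for an estimator to reach a given accuracy with a given confidence. For least-squares methods, such a guarantee usually has two parts: the noise is nearly uncorrelated with the regressors, and the empirical correlation matrix of the regressors is far from singular. Temporal dependence makes the second part the harder one. For linear systems, it has been handled by small-ball estimates [1] and by covering arguments [2].

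The same issue arises in networks with binary states, including logistic autoregressions [3], sparse space-time models [4] and voter models [5]. For Bernoulli processes with linear conditional means, Juditsky, Nemirovski, Xie and Xie [6] bound the least-squares error in terms of the observed correlation matrix. They point out that dependence makes its smallest eigenvalue difficult to bound in advance.

This note concerns the Bernoulli Autoregressive (BAR) model [7], [8], a Markov chain on $\{0,1\}^p$ with a parameter matrix $\mathbf\Theta\in\mathbb R^{p\times(p+1)}$. Xie, Katselis, Beck and Srikant [9, Theorem 1] gave an explicit sample size at which an indirect Maximum Likelihood Estimator is within $\epsilon$ of $\mathbf\Theta$ in Frobenius norm with high probability. Their proof is the only one known to us. It combines the transportation-cost results of Marton [10] and of Bobkov and Götze [11], a net on the sphere, an approximate isometry lemma [2], a change of initial measure [12], and the matrix Freedman inequality [13].

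We prove their theorem without any of these tools. The stationary second moments of the BAR chain solve a linear fixed-point equation that is contractive in the maximum norm. The empirical second moments solve the same equation up to a scalar martingale average and a boundary term. Hence the largest discrepancy between the two is at most a fixed fraction of itself plus a small error, and so it is small. A single union bound then handles both parts of the analysis.

The result is Theorem 1, which contains the theorem of [9] (Corollary 1). Under the uniform parameter bounds considered in [9], for fixed confidence and $\epsilon\le1$, it lowers the sufficient sample size from order $\frac{p^5\log p}{(1-r)^2\epsilon^2}$ to order $\frac{p^4\log p}{\epsilon^2}$. Here $r$ is the Dobrushin coefficient of the chain.

## II. Preliminaries

We use the model and the estimator of [9]. Let $p\ge1$, and let $\mathbf\Theta=[\mathbf A,\mathbf c]$ have rows $\boldsymbol\theta_i^\top=[\mathbf a_i^\top,c_i]$, where

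$$a_{ij}\ge0,\qquad c_i>0,\qquad \alpha_i:=\|\mathbf a_i\|_1+c_i<1,\qquad i,j\in[p].$$

The state $\mathbf X(k)\in\{0,1\}^p$ starts from an arbitrary distribution $\mu$. Write $\tilde{\mathbf X}(k)=[\mathbf X(k)^\top,1]^\top$ and $\mathcal F_k=\sigma(\mathbf X(0),\dots,\mathbf X(k))$. We regard the constant coordinate as an extra node, with $\boldsymbol\theta_{p+1}=[0,\dots,0,1]^\top$ and $\alpha_{p+1}=c_{p+1}=1$. The BAR dynamics are then

$$\tilde X_i(k+1)\sim\mathrm{Ber}\big(\boldsymbol\theta_i^\top\tilde{\mathbf X}(k)\big),\qquad i\in[p+1],$$

independently given $\mathcal F_k$. In particular,

$$E\big[\tilde X_i(k+1)\tilde X_j(k+1)\,\big|\,\mathcal F_k\big]=\boldsymbol\theta_i^\top\tilde{\mathbf X}(k)\tilde{\mathbf X}(k)^\top\boldsymbol\theta_j,\qquad i\ne j.\tag{1}$$

Every entry of the transition matrix $Q$ is positive. The chain therefore has a unique stationary distribution $\pi$, which has full support, and its Dobrushin coefficient satisfies

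$$r=\max_{\mathbf u,\mathbf v\in\{0,1\}^p}\ \max_{B\subseteq\{0,1\}^p}|Q(\mathbf u,B)-Q(\mathbf v,B)|<1.$$

Our bounds involve the explicit quantity

$$\kappa=\max_{1\le i<j\le p+1}(\alpha_i\alpha_j-c_ic_j).$$

By (1), the numbers $\alpha_i\alpha_j$ and $c_ic_j$ are the one-step probabilities of the same event, $\{\tilde X_i\tilde X_j=1\}$, from the all-ones state and from the all-zeros state. Hence

$$0\le\kappa\le r<1.\tag{2}$$

Let $\mathbf Z_T$ be the matrix with rows $\tilde{\mathbf X}(0)^\top,\dots,\tilde{\mathbf X}(T-1)^\top$, and set

$$\mathbf\Pi=E_\pi\big[\tilde{\mathbf X}(0)\tilde{\mathbf X}(0)^\top\big],\qquad \hat{\mathbf\Pi}=\frac1T\mathbf Z_T^\top\mathbf Z_T,\qquad\lambda=\lambda_{min}(\mathbf\Pi).$$

We have $\lambda>0$, because $\pi$ has full support and no nonzero affine function vanishes on all of $\{0,1\}^p$. Also, $\lambda\le\Pi_{p+1,p+1}=1$.

To define the estimator, let $N_{\mathbf u}$ count the times $0\le k<T$ with $\mathbf X(k)=\mathbf u$, and let $N_{\mathbf u,i,1}$ count those among them with $X_i(k+1)=1$. Let $\hat{\mathbf y}_{T,i}$ be the vector with entries $N_{\mathbf X(k),i,1}/N_{\mathbf X(k)}$, $0\le k<T$. The indirect Maximum Likelihood Estimator $\hat{\mathbf\Theta}$ has rows $\hat{\boldsymbol\theta}_i^\top$, where

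$$\hat{\boldsymbol\theta}_i=(\mathbf Z_T^\top\mathbf Z_T)^{-1}\mathbf Z_T^\top\hat{\mathbf y}_{T,i},\qquad i\in[p].$$

Throughout, the event $\{\|\hat{\mathbf\Theta}-\mathbf\Theta\|_F<\epsilon\}$ includes the requirement that this inverse exists.

## III. Main Results

We start from an exact expression for the error. Grouping the times according to the state visited gives

$$\mathbf Z_T^\top\hat{\mathbf y}_{T,i}=\sum_{\mathbf u}N_{\mathbf u,i,1}\begin{bmatrix}\mathbf u\\1\end{bmatrix}=\sum_{k=0}^{T-1}X_i(k+1)\tilde{\mathbf X}(k).$$

Thus $\hat{\mathbf\Theta}$ is the ordinary least-squares estimator. Whenever $\hat{\mathbf\Pi}$ is invertible,

$$\hat{\mathbf\Theta}-\mathbf\Theta=\mathbf S\hat{\mathbf\Pi}^{-1},\qquad \mathbf S:=\frac1T\sum_{k=0}^{T-1}\big(\mathbf X(k+1)-\mathbf\Theta\tilde{\mathbf X}(k)\big)\tilde{\mathbf X}(k)^\top.\tag{3}$$

To compare $\hat{\mathbf\Pi}$ with $\mathbf\Pi$, we measure how far the trajectory is from satisfying (1) on average:

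$$R_{ij}:=\frac1T\sum_{k=0}^{T-1}\tilde X_i(k+1)\tilde X_j(k+1)-\boldsymbol\theta_i^\top\hat{\mathbf\Pi}\boldsymbol\theta_j,\qquad1\le i<j\le p+1.\tag{4}$$

The key step is the following deterministic inequality, proved in Appendix A.

**Proposition 1:** For every trajectory and every $T\ge1$,

$$\max_{i,j}|\hat\Pi_{ij}-\Pi_{ij}|\le\frac{\max_{i<j}|R_{ij}|+1/T}{1-\kappa}.$$

Each $S_{ij}$ and each $R_{ij}$ is an average of binary variables centered at their conditional means. Appendix B uses this to bound all of them at once.

**Proposition 2:** For every $\mu$ and every $\gamma>0$,

$$P_\mu\Big(\max_{i,j}|S_{ij}|<\gamma\ \text{ and }\ \max_{i<j}|R_{ij}|<\gamma\Big)\ge1-3p(p+1)e^{-2T\gamma^2}.$$

Together, the two propositions give the sample complexity bound.

**Theorem 1:** Let $\epsilon>0$, $\tau\in(0,1)$, $\delta\in(0,1/2)$ and $L=\log\frac{3p(p+1)}{2\delta}$. If

$$T\ge\max\left\{\frac{2(p+1)^2L}{\lambda^2(1-\kappa)^2\tau^2},\ \frac{p(p+1)L}{2(1-\tau)^2\lambda^2\epsilon^2}\right\},\tag{5}$$

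then $P_\mu(\|\hat{\mathbf\Theta}-\mathbf\Theta\|_F<\epsilon)\ge1-2\delta$ for every initial distribution $\mu$.

*Proof:* Take $\gamma=\sqrt{L/(2T)}$ and work on the event in Proposition 2, which has probability at least $1-2\delta$. Since $L>1$ and (5) forces $T\ge2$, we have $1/T\le\gamma$. Proposition 1 and the first term of (5) give

$$\|\hat{\mathbf\Pi}-\mathbf\Pi\|_2\le\|\hat{\mathbf\Pi}-\mathbf\Pi\|_F\le\frac{2(p+1)\gamma}{1-\kappa}\le\tau\lambda.$$

Hence $\lambda_{min}(\hat{\mathbf\Pi})\ge(1-\tau)\lambda>0$. By (3) and the second term of (5),

$$\|\hat{\mathbf\Theta}-\mathbf\Theta\|_F\le\frac{\|\mathbf S\|_F}{\lambda_{min}(\hat{\mathbf\Pi})}<\frac{\sqrt{p(p+1)}\,\gamma}{(1-\tau)\lambda}\le\epsilon.\qquad\blacksquare$$

The theorem of Xie, Katselis, Beck and Srikant follows by comparing thresholds. Write $\|\mu/\pi\|_{2,\pi}^2=\sum_{\mathbf u}\mu(\mathbf u)^2/\pi(\mathbf u)$, which is at least $1$ by the Cauchy–Schwarz inequality.

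**Corollary 1** ([9, Theorem 1])**:** For every $\mu$, $\epsilon>0$, $\tau\in(0,1)$, $\varepsilon\in[0,1/2)$ and $\delta\in(0,1/2)$, we have $P_\mu(\|\hat{\mathbf\Theta}-\mathbf\Theta\|_F<\epsilon)\ge1-2\delta$ whenever $T\ge\max\{T_1,T_2\}$, where

$$T_1=\frac{4p(p+1)\log\Big(\sqrt2\,\|\mu/\pi\|_{2,\pi}\,(1+2/\varepsilon)^{(p+1)/2}\big/\delta\Big)}{\lambda^2(1-r)^2(1-2\varepsilon)^2\tau^2},$$

$$T_2=\log\Big(\frac{1+2p}{\delta}\Big)\,\frac{\frac{p^2(p+1)}2+\frac23p\sqrt{p+1}\,(1-\tau)^2\lambda\epsilon}{(1-\tau)^4\lambda^2\epsilon^2}.$$

*Proof:* For $\varepsilon=0$, $T_1$ is infinite and there is nothing to prove. Otherwise, we use

$$\tfrac32p(p+1)\le\min\{5^{(p+1)/2},\,3^p\}.$$

This holds for $p=1,2$. It follows for larger $p$ by induction, since passing from $p\ge2$ to $p+1$ multiplies the left side by at most $2$.

As $1+2/\varepsilon>5$, the logarithm in $T_1$ is at least $L$. Since $4p\ge2(p+1)$ and $\kappa\le r$ by (2), $T_1$ is at least the first term of (5). Likewise, $p\log\frac{1+2p}\delta\ge\log\frac{3^p}\delta\ge L$. Dropping the second summand in the numerator of $T_2$ therefore shows that $T_2$ is at least the second term of (5). Theorem 1 applies. $\blacksquare$

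Several ingredients of this argument come from earlier work. The regrouping that leads to (3) appears in [9], and treating the two factors in (3) separately is standard [1], [2]. Proposition 2 is the inequality of Hoeffding [14] and Azuma [15] followed by a union bound. The same entrywise treatment of $\mathbf S$ is used in [6, Lemma 1]. Closed moment recursions such as (1) are familiar from the influence model [16] and from moment-linear stochastic systems [17].

The simplification lies in Proposition 1, which applies the usual residual bound for a contraction to the empirical version of (1). The closest general method is that of Glynn and Ormoneit [18], who turn Markov chain averages into martingales by solving the Poisson equation. Kachaiev, Villa and Rosasco [19] extend that method to covariance operators and least squares, using martingale inequalities in Hilbert space. Here no Poisson equation has to be solved and no rate of convergence to $\pi$ is needed, because only one-step conditional means enter.

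To express (5) through the model parameters, we record an explicit form of [9, Lemma 2]. It is not needed for Theorem 1 or Corollary 1, and Appendix C gives a direct proof.

**Lemma 1:** If $c_i\ge\underline c>0$ and $\alpha_i\le\bar\alpha<1$ for all $i\in[p]$, then $\lambda\ge\underline c(1-\bar\alpha)/(p+2)$.

Under these assumptions, the definition of $\kappa$ also gives $\kappa\le\bar\alpha$. With $\tau=1/2$, the conclusion of Theorem 1 thus holds as soon as

$$T\ge\frac{(p+2)^2L}{\underline c^2(1-\bar\alpha)^2}\max\left\{\frac{8(p+1)^2}{(1-\bar\alpha)^2},\ \frac{2p(p+1)}{\epsilon^2}\right\}.\tag{6}$$

*Remark:* For fixed $\underline c,\bar\alpha,\delta$ and for $\epsilon\le1$, the threshold (6) is of order $p^4\log p/\epsilon^2$. No uniform bound on $r$ is required.

## IV. An Example

The gap between $\kappa$ and $r$ can have a large effect. Take $\mathbf A=\frac12\mathbf I_p$ and $c_i=\frac14$ for all $i\in[p]$, so that $\kappa=\frac12$. Comparing the transitions from the all-ones and all-zeros states gives

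$$1-r\le\sum_{\mathbf v}\min\{Q(\mathbf 1,\mathbf v),Q(\mathbf 0,\mathbf v)\}\le\sum_{\mathbf v}\sqrt{Q(\mathbf 1,\mathbf v)Q(\mathbf 0,\mathbf v)}=\Big(\frac{\sqrt3}2\Big)^p.$$

The threshold $T_1$ therefore contains a factor $(1-r)^{-2}\ge(4/3)^p$, whereas (6) is polynomial in $p$.

## V. Conclusion

The sample complexity theorem of [9] follows from one scalar concentration inequality and one deterministic contraction estimate. The resulting bound is uniform over initial distributions and has a lower order in the dimension. It also replaces the Dobrushin coefficient by an explicit quantity that is never larger.

## Appendix

### A. Proof of Proposition 1

Let $\mathbf\Delta=\hat{\mathbf\Pi}-\mathbf\Pi$ and $m=\max_{i,j}|\Delta_{ij}|$. The matrix $\mathbf\Delta$ is symmetric, and $\Delta_{p+1,p+1}=0$. For $i\le p$ we have $\Delta_{ii}=\Delta_{i,p+1}$, because $X_i^2=X_i$. We can therefore fix $i<j$ with $|\Delta_{ij}|=m$.

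Taking stationary expectations in (1) gives $\Pi_{ij}=\boldsymbol\theta_i^\top\mathbf\Pi\boldsymbol\theta_j$. The time average in (4) is $\hat\Pi_{ij}$ with its window shifted by one step, so it differs from $\hat\Pi_{ij}$ by at most $1/T$. Subtracting,

$$m=|\Delta_{ij}|\le|\boldsymbol\theta_i^\top\mathbf\Delta\boldsymbol\theta_j|+|R_{ij}|+\frac1T.$$

Now $\boldsymbol\theta_i^\top\mathbf\Delta\boldsymbol\theta_j$ is a combination of the entries of $\mathbf\Delta$ with nonnegative weights of total $\alpha_i\alpha_j$. Weight $c_ic_j$ falls on the zero entry $\Delta_{p+1,p+1}$, so

$$|\boldsymbol\theta_i^\top\mathbf\Delta\boldsymbol\theta_j|\le(\alpha_i\alpha_j-c_ic_j)\,m\le\kappa m.$$

Hence $(1-\kappa)m\le|R_{ij}|+1/T$. $\blacksquare$

### B. Proof of Proposition 2

There are $p(p+1)$ variables $S_{ij}$ and $p(p+1)/2$ variables $R_{ij}$. Each has the form

$$D=\frac1T\sum_{k=0}^{T-1}(\xi_{k+1}-q_k),\qquad q_k=E[\xi_{k+1}\mid\mathcal F_k],$$

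where $\xi_{k+1}\in\{0,1\}$ is $\mathcal F_{k+1}$-measurable. For $S_{ij}$, take $\xi_{k+1}=X_i(k+1)\tilde X_j(k)$. For $R_{ij}$, take $\xi_{k+1}=\tilde X_i(k+1)\tilde X_j(k+1)$ and use (1). By a union bound, it suffices to show that

$$P_\mu(|D|\ge\gamma)\le2e^{-2T\gamma^2}.\tag{7}$$

This is the Azuma–Hoeffding inequality [14], [15], whose standard proof we recall. For $q\in[0,1]$, the function $\phi(s)=\log(1-q+qe^s)-sq$ satisfies $\phi(0)=\phi'(0)=0$. Moreover, $\phi''(s)=y(1-y)\le1/4$, where $y=qe^s/(1-q+qe^s)$. Thus $\phi(s)\le s^2/8$, which gives

$$E\big[e^{s(\xi_{k+1}-q_k)}\,\big|\,\mathcal F_k\big]\le e^{s^2/8},\qquad s\in\mathbb R.$$

Successive conditioning yields $E_\mu[e^{sTD}]\le e^{Ts^2/8}$. Markov's inequality with $s=\pm4\gamma$ proves (7). $\blacksquare$

### C. Proof of Lemma 1

Set $\nu=\underline c(1-\bar\alpha)\le1$ and $\bar{\mathbf x}=E_\pi[\mathbf X(1)]$. Given $\mathcal F_0$, the coordinates of $\mathbf X(1)$ are independent, each with variance at least $\nu$. Let $\mathbf v=[\mathbf w^\top,t]^\top\in\mathbb R^{p+1}$ and $s=\mathbf w^\top\bar{\mathbf x}+t$. By the law of total variance,

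$$\mathbf v^\top\mathbf\Pi\mathbf v=\mathrm{Var}_\pi\big(\mathbf w^\top\mathbf X(1)\big)+s^2\ge\nu\big(\|\mathbf w\|_2^2+s^2\big).$$

Since $\|\bar{\mathbf x}\|_2^2\le p$, the Cauchy–Schwarz inequality gives

$$t^2=(s-\mathbf w^\top\bar{\mathbf x})^2\le(p+1)\big(\|\mathbf w\|_2^2+s^2\big).$$

Therefore $\|\mathbf v\|_2^2\le(p+2)(\|\mathbf w\|_2^2+s^2)$, and so $\mathbf v^\top\mathbf\Pi\mathbf v\ge\nu\|\mathbf v\|_2^2/(p+2)$. $\blacksquare$
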